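\documentclass[12pt, oneside, leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,scale={0.7,0.8}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\st}{=_{\textup{st}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\baselineskip=16pt
\title{Outliers invisible to the moment estimator\\ of the gamma shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every sample size $n\geq 3$, all single outliers which leave the distribution
of the moment estimator of the gamma shape parameter unchanged are found. They are
the mixtures of two gamma laws. A characterization of the exponential distribution,
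up to an atom at zero, follows. For $n=2$, where it was proposed by Nowak, this
characterization is shown to fail.
\end{abstract}

\section{Introduction and preliminaries}

Data modelled by the gamma distribution, such as lifetimes or amounts of
precipitation, may contain an observation of a different origin.

Let $X_1,\dots,X_n$ be independent with the common density
$$
\frac{x^{\alpha-1}e^{-x/\lambda}}{\Gamma(\alpha)\lambda^\alpha},\quad x>0,
$$
where $\alpha,\lambda>0$. The method of moments estimates the shape by
$$
\hat\alpha=\frac{\bar X^2}{S^2},\quad\textrm{where}\quad
S^2=\frac1n\sum_{i=1}^n(X_i-\bar X)^2 .
$$
This statistic is scale invariant. We therefore take $\lambda=1$ and denote the
law of $X_1$ by $G_\alpha$.

Our subject is the information which the distribution of $\hat\alpha$ carries about
one outlier. For a random variable $Z$ with law $P_Z$, independent of
$X_2,\dots,X_n$, let $\hat\alpha_Z$ be the estimator computed from
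$Z,X_2,\dots,X_n$. We call $Z$ \emph{invisible} if $\hat\alpha_Z\st\hat\alpha$,
where $\st$ means equality in distribution. We ask which outliers are invisible
and, more generally, when two outliers give the same distribution of the estimator.

The question is suggested by the following result of Nowak \cite[Corollary 1]{nowak}.

\begin{thm}\label{nowak}
Let $n=2$ and let $Y$ be standard exponential and independent of the sample.
Then $X_1+Y$ is invisible.
\end{thm}

Nowak asked whether this property singles out the exponential law. We shall see
that it does not, but that for $n\geq3$ the corresponding property does, apart from
an atom at zero. The contrast between two and three observations recalls the
theorem of Kotlarski \cite{kotlarski}: the law of $X_1/X_2$ does not determine a
gamma parent, while the joint law of $X_1/X_3$ and $X_2/X_3$ does. Here, however,
only one real statistic is observed, however large $n$ is. The known
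characterizations through the coefficient of variation use its independence of
$\bar X$; see Hwang and Hu \cite{hwang} and Lin and Stoyanov \cite{lin}. For the
exact distribution of $\hat\alpha$, also with unequal shapes, we refer to
Royen~\cite{royen}.

We begin with a formula valid for all $n\geq2$. Put $m=(n-1)\alpha$ and
$$
H=\Big\{x\in\R^n:\sum x_i=1\Big\},\quad Q(x)=\sum x_i^2,\quad
w(x)=\prod|x_i|^{\alpha-1}.
$$
By $dx$ we mean Lebesgue measure in any $n-1$ coordinates on $H$. If $x$ is the
sample divided by its sum, then $1/\hat\alpha=nQ(x)-1$. For $Z>0$ define
$$
L_Z(t)=E\,Z^me^{-tZ},\qquad \varphi_Z(u)=u^{-n\alpha}L_Z(1/u-1).
$$
The function $\varphi_Z$ is analytic on $(0,1)$ and determines $P_Z$.

\begin{lem}\label{density}
The sample $Z,X_2,\dots,X_n$ divided by its sum has the density
$\Gamma(\alpha)^{1-n}\varphi_Z(x_1)w(x)$ on the simplex $H\cap(0,\infty)^n$.
Consequently, if
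\begin{equation}\label{Phi}
\varphi=\varphi_{Z'}-\varphi_Z,\qquad \Phi(x)=\varphi(x_1)+\dots+\varphi(x_n),
\end{equation}
then $\hat\alpha_Z\st\hat\alpha_{Z'}$ if and only if $Q$ maps the signed measure
$\Phi w\,dx$ on the simplex to the zero measure.
\end{lem}

\begin{proof}
Given $Z=z$, we have $X_j=zx_j/x_1$ for $j\geq2$, and this change of variables has
the Jacobian $z^{n-1}x_1^{-n}$. This gives the density. The second statement
follows from the symmetry of $Q$ and $w$.
\end{proof}

For $P_Z=G_{\alpha+j}$ we find
\begin{equation}\label{mono}
\varphi_Z(u)=\frac{\Gamma(n\alpha+j)}{\Gamma(\alpha+j)}\,u^j .
\end{equation}
Thus the signed measure $G_{\alpha+1}-G_\alpha$ corresponds to a multiple of
$nu-1$, for which $\Phi=0$. So Theorem \ref{nowak} holds for every $n$. This is a
form of the familiar representation of a Dirichlet law as a mixture of Dirichlet
laws with one parameter raised by one; see for example Ongaro and
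Migliorati \cite{ongaro}.

For $n=2$ the value of $Q$ determines the pair $\{x_1,x_2\}$. The condition of
Lemma~\ref{density} then reads $\varphi(u)+\varphi(1-u)=0$, and it has many
solutions.

\begin{prop}\label{two}
Let $n=2$. For every $\alpha>0$ and $k\geq1$ there is a polynomial $\pi$ of degree
$2k$ such that $\pi(y)e^{-y}$, $y>0$, is the density of a random variable $Y$,
independent of the sample, for which $X_1+Y$ is invisible. For $\alpha=1$ one can
take the density $\frac12(y-2)^2e^{-y}$.
\end{prop}

\begin{proof}
Write $(a)_j=\Gamma(a+j)/\Gamma(a)$ and define $c_1,\dots,c_{2k+1}$ by
$$
\sum_{j=1}^{2k+1} c_j\frac{(2\alpha)_j}{(\alpha)_j}u^j
=2u+\eps\big[(2u-1)^{2k+1}-(2u-1)\big].
$$
The measure $\sum c_jG_j$ has the density $(1+\eps\pi_0(y))e^{-y}$, where $\pi_0$
does not depend on $\eps$ and has degree $2k$ and a positive leading coefficient.
This density is positive for small $\eps>0$. By (\ref{mono}), the function
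$\varphi$ corresponding to $\nu=\sum c_jG_{\alpha+j}-G_\alpha$ is a linear
combination of $2u-1$ and $(2u-1)^{2k+1}$. Hence $\varphi(u)+\varphi(1-u)=0$.
Integrating the density in Lemma \ref{density} we see that $\nu$ has total mass
zero, so $\sum c_j=1$. It remains to take $P_Y=\sum c_jG_j$. The example is the
case $\alpha=k=1$, $\eps=1/2$, where $(c_1,c_2,c_3)=(2,-2,1)$.
\end{proof}

We now turn to $n\geq3$, where only the linear solution survives. In the following
theorem, which is our main result, no smoothness or moment condition is imposed
on~$Z'$.

\begin{thm}\label{main}
Let $n\geq3$ and $\alpha>0$. Let $Z$ and $Z'$ be positive random variables, and
suppose that $Ee^{cZ}<\infty$ for every $c<1$. Then
$\hat\alpha_Z\st\hat\alpha_{Z'}$ if and only if
$$
P_{Z'}-P_Z=p\,(G_{\alpha+1}-G_\alpha)\quad\textrm{for some } p\in\R .
$$
\end{thm}

Take $P_Z=G_\alpha$. The function $1-p+pz/\alpha$ is nonnegative for all $z>0$ only
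if $0\leq p\leq1$, so we obtain the complete list of invisible outliers.

\begin{cor}\label{inv}
For $n\geq3$ a positive random variable is invisible if and only if its law is
$(1-p)G_\alpha+pG_{\alpha+1}$ with $0\leq p\leq1$.
\end{cor}

Division of Laplace transforms gives the next corollary.

\begin{cor}
Let $n\geq3$ and let $Y\geq0$ be independent of the sample. Then $X_1+Y$ is
invisible if and only if $P_Y=(1-p)\delta_0+pG_1$ with $0\leq p\leq1$. In
particular, among positive $Y$ this property characterizes the standard
exponential distribution.
\end{cor}

\begin{rem}
Let $F_\eps$ be the distribution function of the estimator when all $n\geq3$
observations are drawn from $(1-\eps)G_\alpha+\eps P_Z$, and let $F_Z$ be that of
$\hat\alpha_Z$. Then $F_\eps=F_0+n\eps(F_Z-F_0)+O(\eps^2)$ uniformly. Hence
$\sup|F_\eps-F_0|$ is of exact order $\eps$ for every contamination on $(0,\infty)$
except those in Corollary~\ref{inv}. The exception has a simple meaning:
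$\alpha(G_{\alpha+1}-G_\alpha)$ is the derivative of the gamma law with respect to
its scale at $\lambda=1$.
\end{rem}

The ``if'' part of Theorem \ref{main} was proved above. For the converse we shall
continue $\varphi$ analytically, first across $0$ and $1$, then along the real
line, and then to the whole plane. An entire solution will turn out to be linear.

We need three facts from analysis. Their proofs use classical ideas: the reduction
of Abel's equation to Volterra's, the monodromy of an integral at a pinch, and the
flow argument of Morse theory. Functions may be complex valued. We call a function
\emph{analytic at a point} if near this point it agrees almost everywhere on its
domain with a convergent power series.

\begin{lem}\label{abel}
Let $\gamma>0$, $y_-<y_0\leq y_+$, and let $q$ be locally integrable on
$[y_-,y_+)$. Let $K$ be analytic near $\{y_0\}\times[y_-,y_0]$ with
$K(y_0,y_0)\neq0$. If
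$$
g(r)=\int_{y_-}^r q(y)K(r,y)(r-y)^{\gamma-1}dy,\quad r<y_+,
$$
is analytic at $y_0$, then so is $q$.
\end{lem}

\begin{proof}
Take a small disc $D$ centred at $y_0$ and real points $y_1<y_2<y_0$ in $D$. Put
$D_1=D\cap\{\re r>y_1\}$. The part of the integral over $(y_-,y_1)$ is holomorphic
in $D_1$, hence so is the remaining part $g_1$. Fix an integer $N>\gamma$. The
function $\int_{y_1}^r g_1(y)(r-y)^{N-\gamma-1}dy$ is again holomorphic in $D_1$.
By Fubini's theorem it equals $\int_{y_1}^r q(y)K_1(r,y)(r-y)^{N-1}dy$, where
$$
K_1(r,y)=\int_0^1K(y+t(r-y),y)\,t^{\gamma-1}(1-t)^{N-\gamma-1}dt .
$$
This kernel is holomorphic in $D\times D$ and has no zeros on the diagonal.
Differentiating $N$ times we get, for almost all real $r\in D_1$ with $r<y_+$,
$$
q(r)+\int_{y_2}^rK_2(r,y)q(y)\,dy=g_2(r),
$$
with $K_2$ holomorphic in $D\times D$ and $g_2$ holomorphic in $D_1$. Successive
approximations along segments starting at $y_2$ give a solution holomorphic in the
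convex set $D_1$. It agrees with $q$, by uniqueness for Volterra equations.
\end{proof}

\begin{lem}\label{pinch}
Let $\gamma,\gamma',\delta>0$ and let $A$ be analytic near $\{0\}\times[0,\delta]$.
Put
\begin{align*}
J(\eps)&=\int_0^\delta A(\eps,\tau)(\eps+\tau)_+^{\gamma-1}\tau^{\gamma'-1}d\tau,\\
c(\eps)&=\int_0^1A(\eps,-\eps t)(1-t)^{\gamma-1}t^{\gamma'-1}dt,
\end{align*}
where $y_+^{\gamma-1}$ equals $y^{\gamma-1}$ for $y>0$ and $0$ otherwise. Then $J$
is analytic at $0$ if and only if $c$ vanishes identically near $0$.
\end{lem}

\begin{proof}
The restriction of $J$ to $\eps>0$ extends, by the same integral, to a function
$J_+$ holomorphic in a small disc cut along the negative axis. Splitting the
integral at $\tau=2|\eps|$ we see that $\eps J_+(\eps)\to0$ as $\eps\to0$. On the
cut the boundary values, attained locally uniformly, are
$$
J_+(\eps\pm i0)=J(\eps)+e^{\pm i\pi(\gamma-1)}|\eps|^{\gamma+\gamma'-1}c(\eps).
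$$
If $c=0$, then $J_+$ extends to the punctured disc, agrees there with $J$ on the
real axis, and has a removable singularity. If $J$ is analytic at $0$, its power
series equals $J_+$. Then the analytic function $c$ vanishes on the cut, and so
identically.
\end{proof}

A \emph{box} is the intersection of $H$ with a product of nondegenerate closed
intervals, possibly unbounded, each lying in $[0,\infty)$ or in $(-\infty,0]$. A
coordinate of a point of the box is \emph{free} if it is interior to its interval.
The point is \emph{critical} if it does not have two free coordinates with
different values.

\begin{lem}\label{box}
Suppose that the level set $N=\{Q=r_0\}$ of a box contains no critical point and
that $\Psi$ is analytic near $N$. Then the image under $Q$ of the measure
$\Psi w\,dx$ on the box has, near $r_0$, a density analytic at $r_0$.
\end{lem}

\begin{proof}
Let $g_i(x_i)$ be a polynomial which is positive inside the $i$th interval and
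vanishes at its finite endpoints. Put
$$
\bar x=\frac{\sum g_jx_j}{\sum g_j},\qquad
\xi_i=\frac{g_i\cdot(x_i-\bar x)}{2\sum g_j\cdot(x_j-\bar x)^2}.
$$
The vector field $\xi$ is analytic near the compact set $N$. It is tangent to $H$
and to all faces of the box, and the derivative of $Q$ along $\xi$ is $1$. For small
$t$ its flow $T_t$ therefore maps $N$ onto the level set $\{Q=r_0+t\}$ of the box.
If $0$ is an endpoint of the $i$th interval, then $\xi_i$ is divisible by $x_i$, so
$(T_tx)_i/x_i$ is positive and analytic. Hence $w(T_tx)/w(x)$ is analytic in
$(t,x)$. The density at $r_0+t$ is thus the integral over $N$ of a function
analytic in $(t,x)$ with respect to a finite measure independent of $t$.
\end{proof}

From now on the assumptions of Theorem \ref{main} are in force,
$\hat\alpha_Z\st\hat\alpha_{Z'}$, and $\varphi$, $\Phi$ are given by (\ref{Phi}).
The same letters denote their analytic continuations. The \emph{contribution} of a
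set in $H$ is the density of the image under $Q$ of the measure $\Phi w\,dx$ on this
set. It is a function of the level $r$, and it depends only on the values of $\Phi$
near this level. Let $I_k$ be the contribution of
$$
O_k=\{x\in H:\ x_1,\dots,x_k\geq0,\ x_{k+1},\dots,x_n\leq0\}.
$$
Lemma \ref{density} says that $I_n=0$. We put
$$
\kappa=\frac{n-2}{2},\qquad r_k(u)=u^2+\frac{(1-u)^2}{k},
$$
and we omit positive constant factors in formulas for contributions. The following
three observations will be used repeatedly.

(a) We shall cut $O_k$ into boxes by hyperplanes $x_i=c_i\pm\delta$ with fixed
$c_i$. If a critical point of such a box lies on one of these hyperplanes, then its
value of $Q$ is given by one of finitely many nonconstant polynomials in $\delta$.
So for fixed $r_0$ and all small $\delta>0$ the only possible critical points on
the level $r_0$ are the \emph{nodes}. These are the points with $j$ coordinates
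equal to $1/j$ and the others equal to zero, and at them $Q=1/j$.

(b) Write $k$ coordinates of the same sign as $s\theta$, where $\theta$ lies in the
unit simplex of $\R^k$. Then $\prod|x_j|^{\alpha-1}dx_j$, taken over these
coordinates, is proportional to $|s|^{k\alpha-1}ds$ times the symmetric
Dirichlet law of $\theta$ with parameter $\alpha$.

(c) The mean of an analytic function over a sphere of radius $\sqrt\sigma$ is even
in the radius, hence analytic at $\sigma=0$. In particular, put
\begin{equation}\label{sph}
x_1=u,\qquad x_j=\frac{1-u}{n-1}+\sqrt\sigma\,\omega_j\quad(j\geq2),
\end{equation}
where $\sum\omega_j=0$ and $\sum\omega_j^2=1$. Then $Q=r_{n-1}(u)+\sigma$, and $dx$
is proportional to $\sigma^{\kappa-1}du\,d\sigma\,d\omega$.

\begin{lem}\label{zero}
The function $\varphi$ is analytic at $0$.
\end{lem}

\begin{proof}
Consider the levels $r=r_0+\eps$ near $r_0=1/(n-1)$. On them all coordinates stay
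away from $1$ and, for small $\delta$, at most one is less than $\delta$. By (a) and
Lemma~\ref{box}, the contribution of the box $\{\min x_i\geq\delta\}$ is analytic at
$r_0$. Since $I_n=0$, the same is true, by symmetry, for the part of $O_n$ where
$x_1<\delta$. In this part we use (\ref{sph}) and replace $u$ by the local
coordinate $\tau=r_0-r_{n-1}(u)$, so that $\sigma=\eps+\tau$. The contribution
becomes
\begin{equation}\label{J0}
\int_0^{\delta_1}\big[\varphi(u(\tau))K(\eps,\tau)+M(\eps,\tau)\big]
(\eps+\tau)_+^{\kappa-1}\tau^{\alpha-1}d\tau,
\end{equation}
where $\delta_1=r_0-r_{n-1}(\delta)$. Here $K$ comes from the spherical mean of the
weight, and $M$ from the terms $\varphi(x_j)$, $j\geq2$, whose arguments are close
to $1/(n-1)$. Both are analytic at $(0,0)$ and independent of $\delta$, and
$K(0,0)>0$.

We look for a power series $\psi(\tau)=\sum\psi_d(-\tau)^d$ such that
$$
\int_0^1\big[\psi(-\eps t)K(\eps,-\eps t)+M(\eps,-\eps t)\big]
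(1-t)^{\kappa-1}t^{\alpha-1}dt=0 .
$$
Let $B_d$ be the beta integral $B(\alpha+d,\kappa)$. The coefficient of $\eps^d$
determines $K(0,0)\psi_dB_d$ from $\psi_0,\dots,\psi_{d-1}$. Cauchy's estimates for
$K$ and $M$ give a constant $C$ with
$$
|\psi_d|B_d\leq C^{d+1}+\sum_{j<d}C^{d-j}|\psi_j|B_j .
$$
By induction $|\psi_d|B_d\leq(3C)^{d+1}$. As $B_d$ is of order $d^{-\kappa}$, the
series converges near $0$.

Now choose $\delta$ small. By Lemma \ref{pinch}, the integral (\ref{J0}) with
$\psi(\tau)$ in place of $\varphi(u(\tau))$ is analytic at $\eps=0$. Subtract it
from (\ref{J0}) and apply Lemma \ref{abel} with $y=-\tau$ and $y_0=0<y_+$. We find
that the function equal to $(\varphi(u(\tau))-\psi(\tau))\tau^{\alpha-1}$ for
$\tau>0$ and to $0$ for $\tau<0$ is analytic at $0$. So it vanishes near $0$, and
$\psi$ gives the required continuation.
\end{proof}

The equation $I_n=0$ can now be carried outside the simplex.

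\begin{lem}\label{half}
$I_2(1/2+\eps)=0$ for small $\eps>0$.
\end{lem}

\begin{proof}
Cut $O_n$ by the hyperplanes $x_i=\delta$. The function $\Phi$ is analytic near the
level $1/2$ by Lemma \ref{zero}. By (a), Lemma \ref{box} and symmetry, the
contribution of the box containing the node $(1/2,1/2,0,\dots,0)$ is analytic at
$1/2$. Write
$$
x_{1,2}=\frac{1-s}{2}\pm y,\qquad(x_3,\dots,x_n)=s\theta .
$$
Then $Q=\frac12+2y^2-\tau$, where $\tau=s-(\frac12+|\theta|^2)s^2$. Replace $s$ by
$\tau$, and fix $\delta_1>0$ so small that $\tau\leq\delta_1$ implies $s<\delta$. At
the level $1/2+\eps$ we have $2y^2=\eps+\tau$. The part of the box with
$\tau>\delta_1$ therefore gives a function analytic at $\eps=0$. By (b) and (c) the
rest gives
$$
\int_0^{\delta_1}A(\eps,\tau)(\eps+\tau)_+^{-1/2}\tau^{(n-2)\alpha-1}d\tau
$$
with $A$ analytic. So the function $c$ of Lemma \ref{pinch} vanishes. For $\eps>0$
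the level set $\{Q=1/2+\eps\}$ of $O_2$ is described by the same coordinates with
$-\eps\leq\tau\leq0$. Hence $I_2(1/2+\eps)=\eps^{(n-2)\alpha-1/2}c(\eps)=0$.
\end{proof}

The next step uses the positivity of the measure $P_{Z'}$, in the spirit of
Pringsheim's theorem.

\begin{lem}\label{one}
The function $\varphi$ is analytic at $1$, and $I_1(1+\eps)=0$ for small $\eps>0$.
\end{lem}

\begin{proof}
Write $x=(1-s,s\theta)$ and $\rho=|\theta|^2$. Let $s=s(\eps,\rho)$ be the small
root of $2s-(1+\rho)s^2=\eps$, so that $Q=1-\eps$. Every point of the simplex on a
level close to $1$ is close to a vertex. Thus $I_n=0$ and (b) give, for small
$\eps>0$,
\begin{equation}\label{vertex}
E\big[\Phi(1-s,s\theta)(1-s)^{\alpha-1}(s/\eps)^{m-1}\partial_\eps s\big]=0,
\end{equation}
the expectation being over $\theta$. Put
$$
t=\frac{s}{1-s},\qquad k=(1-s)^{-m-1}(s/\eps)^{m-1}\partial_\eps s .
$$
Since $\varphi$ and $L_Z$ are analytic at $0$, it follows from (\ref{vertex}) that
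$$
F(\eps)=E\big[k\,L_{Z'}(t)\big],\quad\eps>0,
$$
is analytic at $0$. The functions $k$ and $\partial_\eps t$ are holomorphic in
$\eps$ and bounded in a fixed disc around $0$, uniformly in $\rho$. At $\eps=0$
they equal $2^{-m}$ and $1/2$.

Substitute $\eps=\delta(\sqrt y-1)$, $1<y<4$, and let $f$ be $k$ or
$\partial_\eps t$. We claim that, for small $\delta>0$,
\begin{equation}\label{cm}
(-\partial_y)^d\big(y^{-1/2}f\big)\geq0\quad\textrm{for all } d\geq0 .
\end{equation}
Fix $y_1\in(1,4)$ and put $y=y_1(1-\eta)$, $\beta=1-\sqrt{1-\eta}$. Then
$\eps=\delta(\sqrt{y_1}-1)-\delta\sqrt{y_1}\,\beta$. Hence $f=\sum f_j\beta^j$,
where $f_0\geq1/C$ and $|f_j|\leq C(C\delta)^j$ with $C$ independent of $y_1$,
$\rho$ and small $\delta$. So all partial sums of $\sum f_j$ are positive, and
$$
y^{-1/2}f=\frac{y_1^{-1/2}}{1-\beta}\sum_jf_j\beta^j
=y_1^{-1/2}\sum_{j}(f_0+\dots+f_j)\beta^j .
$$
The Taylor coefficients of $\beta$ in $\eta$ are nonnegative, and (\ref{cm})
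follows.

We have $\partial_yt=\frac\delta2y^{-1/2}\partial_\eps t$. By (\ref{cm}), all terms
in the Leibniz expansion of $(-\partial_y)^d(y^{-1/2}ke^{-zt})$ are nonnegative for
$z>0$. Keeping one of them,
$$
(-\partial_y)^d\big(y^{-1/2}ke^{-zt}\big)\geq y^{-1/2}k\,(z\,\partial_yt)^de^{-zt}.
$$
Multiply by $z^m$ and integrate with respect to $P_{Z'}(dz)$ and the law of
$\theta$. Differentiation under the integral is allowed, because $t$ is bounded away
from zero for $y$ in compact subsets of $(1,4)$. On the left we obtain
$(-\partial_y)^d(y^{-1/2}F)$. This is at most $C_1^{d+1}d!$ near $y=1$, since $F$ is
analytic at $0$. Letting $y\downarrow1$ and using Fatou's lemma, we get
$$
2^{-m}(\delta/4)^d\,E(Z')^{m+d}\leq C_1^{d+1}d! .
$$
Thus $L_{Z'}$ is analytic at $0$, and $\varphi$ is analytic at $1$. Equation
(\ref{vertex}) now extends to small $\eps<0$. There its left side, multiplied by
$|\eps|^{m-1}$, is $I_1(1-\eps)$.
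\end{proof}

The equation $I_1=0$ continues $\varphi$ to the right, provided that $\varphi$ is
known far enough to the left. The equation $I_2=0$ does the opposite. The ranges
fit together, and we obtain the following lemma.

\begin{lem}\label{line}
The function $\varphi$ continues analytically along the whole real line, and
$I_1=0$ on $(1,\infty)$.
\end{lem}

\begin{proof}
Let $(a,b)\supset[0,1]$ be the maximal interval of continuation, and put
$$
r_*=\min\{r_2(a),\,r_{n-1}(b)\}\in(1/2,\infty].
$$
Let $k\in\{1,2\}$. If a point of $O_k$ has a coordinate $u<0$, then its first $k$
coordinates have sum at least $1-u$, so $Q\geq r_k(u)$. In the same way a coordinate
$u>1$ forces $Q\geq r_{n-k}(u)$. Hence $\Phi$ is analytic near the levels $r<r_*$ of
$O_1$ and $O_2$. The critical points of these two boxes are nodes, with $Q=1$ or
$Q=1/2$. Lemmas \ref{box} and \ref{one} give $I_1=0$ on $(1,r_*)$.

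Next we show that for small $\delta$ the contribution of $O_2\cap\{x_2<\delta\}$ is
analytic at $1$, whatever $r_*$ is. Put
$$
x_1=1-y+s,\qquad x_2=y,\qquad(x_3,\dots,x_n)=-s\theta .
$$
On levels close to $1$ we have $s\leq2\delta$, so only the values of $\varphi$ near
$0$ and $1$ occur. Moreover $Q=1+\sigma-\tau$, where
$$
\tau=2y-2y^2,\qquad\sigma=s\big(2-2y+(1+|\theta|^2)s\big).
$$
In the coordinates $\tau,\sigma,\theta$ the contribution at the level $1+\eps$ is
$$
\int_0^{\delta_1}A(\eps,\tau)(\eps+\tau)_+^{(n-2)\alpha-1}\tau^{\alpha-1}d\tau
$$
with $A$ analytic and $\delta_1=2\delta-2\delta^2$. The same coordinates with
$\tau\leq0$ describe $O_1$. So in the notation of Lemma \ref{pinch} we have
$\eps^{m-1}c(\eps)=I_1(1+\eps)=0$ for small $\eps>0$, and the contribution is
analytic at $1$. By symmetry this also holds for $O_2\cap\{x_1<\delta\}$. Together
with (a) and Lemma \ref{box}, this shows that $I_2$ is analytic on $(1/2,r_*)$. By
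Lemma~\ref{half} it vanishes there.

It remains to prove that $r_*=\infty$. Suppose first that $r_*=r_{n-1}(b)<\infty$.
Then $1<r_*<r_1(a)$. On the level $r_*$ of $O_1$ all coordinates lie in $(a,b)$,
except $x_1=b$ at the point $(b,\frac{1-b}{n-1},\dots,\frac{1-b}{n-1})$. By (a) and
Lemma \ref{box}, the contribution of $O_1\cap\{x_1\leq b-\delta\}$ is analytic at
$r_*$. Since $I_1=0$ to the left of $r_*$, so is the contribution of the rest of
$O_1$, considered for $r<r_*$. By (\ref{sph}), with the variable $y=r_{n-1}(u)$, it
has the form
\begin{equation}\label{end}
\int_{y_-}^r\big[\varphi(u(y))K(r,y)+M(r,y)\big](r-y)^{\gamma-1}dy,\quad r<r_* .
\end{equation}
Here $\gamma=\kappa$, the functions $K$ and $M$ are analytic near
$\{r_*\}\times[y_-,r_*]$ if $\delta$ is small, and $K(r_*,r_*)\neq0$. The term with
$M$ is analytic at $r_*$. Lemma \ref{abel} with $y_0=y_+=r_*$ shows that $\varphi$
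is analytic at $b$, a contradiction.

Suppose now that $r_*=r_2(a)<\infty$. Then $r_*<r_{n-2}(b)$. On the level $r_*$ of
$O_2$ all coordinates lie in $(a,b)$, except the coordinate $a$ of the point
$(\frac{1-a}2,\frac{1-a}2,a,0,\dots,0)$ and of the points obtained by permuting its
last $n-2$ coordinates. The contribution of the part of $O_2$ where all coordinates
are at least $a+\delta$ is analytic at $r_*$. This follows from (a) and
Lemma~\ref{box}, combined for $r_*=1$ with the second paragraph of this proof. Near
the level $r_*$ the rest of $O_2$ consists of $n-2$ disjoint symmetric pieces. Since
$I_2=0$ to the left of $r_*$, the contribution of the piece $x_3<a+\delta$,
considered for $r<r_*$, is analytic at $r_*$. In this piece write
$$
x_3=u,\qquad x_{1,2}=\frac{1-u+s}{2}\pm v,\qquad(x_4,\dots,x_n)=-s\theta,
$$
with $s=0$ if $n=3$. Then $Q=r_2(u)+\sigma_1+\sigma_2$, where
$$
\sigma_1=2v^2,\qquad\sigma_2=s\big(1-u+(\tfrac12+|\theta|^2)s\big).
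$$
The variables $\sigma_1$ and, for $n>3$, $\sigma_2$ carry the weights
$\sigma_1^{-1/2}$ and $\sigma_2^{(n-3)\alpha-1}$, times an analytic factor.
Integrating over $\sigma_1+\sigma_2=r-r_2(u)$ we arrive again at (\ref{end}), now
with $y=r_2(u)$ and $\gamma=\frac12+(n-3)\alpha$. So $\varphi$ is analytic at $a$,
which is also a contradiction.
\end{proof}

\begin{lem}\label{entire}
The function $\varphi$ is entire.
\end{lem}

\begin{proof}
By Lemma \ref{line} and the assumption on $Z$, the function
$$
L_{Z'}(t)=L_Z(t)+(1+t)^{-n\alpha}\varphi\big(1/(1+t)\big)
$$
continues analytically along $(-1,\infty)$. If the Laplace transform of a positive
measure has a finite abscissa of convergence, then this abscissa is a singular point
(Widder \cite[Chapter II, Theorem 5b]{widder}). Hence $L_{Z'}$ converges for
$\re t>-1$, and $\varphi$ is holomorphic for $\re u>0$.

For $0<z<1/n$ consider the level set of $Q$ given by $x_i=1/n+z\ell_i$, where
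$$
\ell_1=y\in[-1,1],\qquad
\ell_j=-\frac{y}{n-1}+\sqrt{\frac{n(1-y^2)}{n-1}}\;\omega_j\quad(j\geq2)
$$
and $\omega$ is as in (\ref{sph}). It is a sphere inside the simplex. Let $N(z,y)$
be the mean over $\omega$ of $\prod_i(1+nz\ell_i)^{\alpha-1}$, with principal
branches. By symmetry, $I_n=0$ gives
\begin{equation}\label{centre}
\int_{-1}^1\varphi(1/n+zy)N(z,y)(1-y^2)^{\kappa-1}dy=0,
\end{equation}
and this extends to all small complex $z$.

Fix a nonreal $\zeta$ with $\re\zeta<0$. The numbers $1+n\zeta h\ell_i$, $h>0$, never
lie in $(-\infty,0]$. So by (c) the function $N(\zeta h,y)$ is analytic for $h>0$,
$-1\leq y\leq1$, and $N(\zeta h,1)\neq0$. Suppose that $q(v)=\varphi(1/n+\zeta v)$
continues analytically along $(-\infty,h_0)$, where $0<h_0<\infty$. Then
(\ref{centre}) holds for $z=\zeta h$, $0<h<h_0$. The part of the integral where
$hy\leq h_0/2$ is analytic at $h=h_0$. Hence so is the other part,
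$$
\int_{h_0/2}^hq(v)\,N(\zeta h,v/h)\,h^{1-2\kappa}(h+v)^{\kappa-1}(h-v)^{\kappa-1}dv .
$$
By Lemma \ref{abel}, $q$ is analytic at $h_0$. Thus $\varphi$ continues along the
whole ray from $1/n$ in the direction $\zeta$. The remaining rays from $1/n$ lie in
the right half-plane or in $\R$. So the Taylor series of $\varphi$ at $1/n$ has an
infinite radius of convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\varphi(u)=\sum a_d(u-1)^d$. We use the equation $I_1(r)=0$ for large $r$.
Put $x=(1+s,-s\theta)$, $\rho=|\theta|^2$ and $\rho_0=1/(n-1)$, so that
$\rho_0\leq\rho\leq1$. Define $h>0$ and $v>0$ by
$$
r-1=2h+(1+\rho_0)h^2=2s+(1+\rho)s^2,\qquad s=hv .
$$
With $\eps=1/h$, the function $v=v(\eps,\rho)$ solves
$(1+\rho)v^2+2\eps v=1+\rho_0+2\eps$. By (b), the equation $I_1(r)=0$ takes the form
\begin{equation}\label{series}
\sum_{d\geq0}a_dh^dC_d(1/h)=0,
\end{equation}
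where
$$
C_d(\eps)=E\bigg[\frac{(\eps+v)^{\alpha-1}v^{m-1}}{\eps+(1+\rho)v}
\Big(v^d+(-1)^d\sum_{j=1}^{n-1}(\eps+v\theta_j)^d\Big)\bigg].
$$
Since $n\geq3$, we have $\sum\theta_j^d<1$ almost surely for $d\geq2$. Therefore
\begin{equation}\label{pos}
C_d(0)>0\quad\textrm{for all } d\geq2 .
\end{equation}

The function $v$ is holomorphic in $\eps$ near $0$, with $v(\eps,\rho_0)=1$ and
$v(0,\rho)=\sqrt{(1+\rho_0)/(1+\rho)}$. At $\eps=0$ we have
$\partial_\rho\log v\in[-\frac12,-\frac14]$ and
$v\theta_j\leq v\sqrt\rho\leq\sqrt3/2$. So there is $\eps_0>0$ such that, for
complex $|\eps|\leq\eps_0$,
$$
|v(\eps,\rho)|\leq e^{-(\rho-\rho_0)/5},\qquad
v(0,\rho)\geq e^{-(\rho-\rho_0)/2},\qquad|\eps+v\theta_j|\leq0.9,
$$
and the fraction in $C_d$ is holomorphic and bounded. At $\eps=0$ this fraction is
bounded below by a positive constant. The number $\rho-\rho_0$ is the squared
distance of $\theta$ from the centre of a simplex of dimension $2\kappa$. Hence for
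each $c>0$ the expectation $Ee^{-cd(\rho-\rho_0)}$ is of exact order $d^{-\kappa}$
as $d\to\infty$. It follows that $\sup_{|\eps|\leq\eps_0}|C_d(\eps)|$ and $C_d(0)$
are both of exact order $d^{-\kappa}$. In view of (\ref{pos}), there is a constant
$C$ such that
$$
|C_d(\eps)|\leq C\,C_d(0)\quad\textrm{for } |\eps|\leq\eps_0,\ d\geq2 .
$$

By Lemma \ref{entire}, the series (\ref{series}) converges locally uniformly for
complex $|h|>1/\eps_0$. It vanishes for large real $h$, hence identically. Put
$b_d=|a_d|C_d(0)$. The Laurent coefficient of $h^d$ and Cauchy's estimates give
$$
b_d\leq C\sum_{j\geq1}b_{d+j}\,\eps_0^{-j},\quad d\geq2 .
$$
Choose $\Lambda$ so large that $C\sum_{j\geq1}(\Lambda\eps_0)^{-j}\leq1/2$. The
number $b^*=\sup_{d\geq2}b_d\Lambda^d$ is finite because $\varphi$ is entire, and
the last inequality gives $b^*\leq b^*/2$. So $a_d=0$ for all $d\geq2$.

Now $\Phi$ is constant on $H$, and this constant is zero since $I_n=0$. Hence
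$\varphi$ is a multiple of $nu-1$. By (\ref{mono}) and the uniqueness theorem for
Laplace transforms, $P_{Z'}-P_Z$ is a multiple of $G_{\alpha+1}-G_\alpha$.
\end{proof}

\begin{rem}
For $n=2$ the vector $\theta$ reduces to the number $1$, and (\ref{pos}) fails for
every odd $d$. These are exactly the degrees which occur in the proof of
Proposition~\ref{two}.
\end{rem}

The tail condition on $Z$ was used only in Lemmas \ref{one} and \ref{entire}. It
holds automatically in the two corollaries, but we do not know whether the theorem
needs it.

\begin{prob}
For which $n\geq3$ and $\alpha>0$ does Theorem \ref{main} remain true when both
outliers have arbitrary tails?
\end{prob}

\end{document}
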